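\documentclass{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Decomposable Submodular Functions:\\ A Near-Linear Flow Decomposition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete algorithms for decomposable submodular function minimization move through a product of base polytopes by augmenting in an auxiliary graph. We ask how few augmentations can join two given points. If the summands have supports of size at most $k$ and of total size $M$, we show that $O(M\log^3 k)$ paths and cycles always suffice, while $\Omega(M)$ can be necessary. In particular, any two points of a base polytope on $n$ elements are joined by $O(n\log^3 n)$ elementary exchanges; the classical bound is $\lfloor n^2/4\rfloor$. The augmentations form $O(\log^3 k)$ rounds within which their order is irrelevant, and $\Omega(\log k/\log\log k)$ such rounds can be necessary. Both bounds on rounds draw on the theory of submodular complexity measures of Boolean functions.
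\end{abstract}

\section{Introduction}

Much of the algorithmic theory of submodular functions is modelled on network flows. Let $V$ be a ground set of size $n$. A set function $f$ with $f(\emptyset)=0$ is \emph{submodular} if $f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y\subseteq V$. Its \emph{base polytope} is
\[
B(f):=\{x\in\R^V\colon x(V)=f(V),\ x(S)\le f(S)\ \ \forall S\subseteq V\}.
\]
In \emph{decomposable submodular function minimization} (DSFM), the function is a sum $f=\sum_{i=1}^r f_i$ of submodular functions, where $f_i$ depends only on a set $C_i\subseteq V$. A \emph{level-0} subroutine minimizes one summand plus a linear function, and a \emph{level-1} algorithm combines such calls. We regard $B(f_i)$ as a subset of $\R^{C_i}$, assume $|C_i|\ge2$, and write
\[
\cP:=\prod_{i=1}^r B(f_i),\qquad Ax:=\sum_{i=1}^r x_i\in\R^V,\qquad
k:=\max_i|C_i|,\qquad M:=\sum_{i=1}^r|C_i|.
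\]

Discrete level-1 algorithms move through $\cP$ by augmenting along paths in an \emph{auxiliary graph}, which has a clique on each $C_i$. Ene, Nguy\~{\^{e}}n and V\'egh \cite{ENV17} used the same moves to analyze continuous algorithms. Given $y\in\cP$ and $s\in B(f)$, they augment along shortest paths until they reach some $x\in\cP$ with $Ax=s$, and they show that $\|x-y\|_2\le\frac{\sqrt n}{2}\|Ay-s\|_1$. This bounds how far one has to travel. We ask how many moves the journey requires.

\begin{quote}
\emph{How many augmentations are needed to get from one point of $\cP$ to another, without leaving $\cP$?}
\end{quote}

When each summand is the cut function of a single arc, the flow decomposition theorem gives the answer $O(M)$, which is linear in the dimension. For general summands there are two obstacles. The auxiliary graph has $\Theta(\sum_i|C_i|^2)$ arcs, far more than the dimension. Moreover, an augmentation changes the capacities of arcs that it does not use, so the paths of a flow decomposition need not be feasible one after another.

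\subsection{Prior work}

For $r=1$, an augmentation amounts to an \emph{elementary exchange}, which raises one coordinate and lowers another by the same amount. Any two points of $B(f)$ are joined by $\lfloor n^2/4\rfloor$ exchanges during which every coordinate is monotone \cite[Section 3.3]{Fuj05}. Walks along edges cannot do substantially better, since the permutahedron has diameter $\binom n2$. For the intersection of two polymatroids, shortest augmenting paths with consistent tie-breaking terminate after $O(n^3)$ augmentations \cite{Sch80,LM82}. See \cite{FZ92} for related algorithms and \cite{Kol12,ENV17} for DSFM. We know of no subquadratic bound for arbitrary submodular functions, even when $r=1$.

Our walks are feasible circuit walks in the sense of \cite{BDF16}, where steps need not be maximal. Natura \cite{Nat26} recently proved a strongly polynomial bound on the circuit diameter of all polyhedra. That bound depends on the number of constraints, which is exponential here.

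Axiotis et al.\ \cite{AKM21}, building on \cite{DDS13}, remove the second obstacle by dividing all capacities by $k^2/4$. Every flow in the scaled graph is then feasible, and DSFM reduces to $\tilde O(k^2)$ flow computations on graphs with $\Theta(\sum_i|C_i|^2)$ arcs. In matroid theory, exchanges that can be performed in any combination define the strongly base orderable matroids \cite[Chapter 42]{Sch03}. The graphic matroid of $K_4$ already lacks this property.

\subsection{Our contributions}

We show that flow decomposition extends to arbitrary submodular summands with a polylogarithmic loss. Any two points of $\cP$ are joined by $O(M\log^3k)$ augmentations along paths and cycles, with every coordinate monotone (Theorem~\ref{thm:main}). The bound does not depend on the function values and is optimal up to the logarithmic factors. It gives $O(n\log^3n)$ exchanges in one base polytope, and $O(n\log^3 n)$ cycles in the intersection of two. Given the endpoints, the augmentations can be found in polynomial time.

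The augmentations come in $O(\log^3k)$ \emph{rounds}. Each round is an ordinary flow on $O(M)$ arcs, all of whose subflows are feasible. A bounded number of rounds is impossible: $\Omega(\log k/\log\log k)$ are needed even between two bases of a matroid (Theorem~\ref{thm:lower}).

The main ingredient comes from circuit complexity. Razborov \cite{Raz92} showed that a submodular complexity measure which is at most $1$ on $q$ variables and on their negations is $O(q)$ on every Boolean function of them. We adapt his argument to the slacks of submodular constraints, for which there is no bound on negations. We combine it with the multiscale estimate of transportation cost used in \cite{Cha02,AIK08}, and with graph sparsification. The lower bound uses the failure of Razborov's theorem for monotone measures \cite{Raz90,PR17}.

\medskip
{\bf Paper outline.} Section~\ref{sec:flows} defines augmentations and rounds. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:alg} makes them constructive. Section~\ref{sec:lower} proves the lower bounds.

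\section{Augmentations and safe flows}
\label{sec:flows}

This section recalls the flow framework of \cite{FZ92,ENV17} and identifies the flows that can be decomposed freely.

\medskip
{\bf The auxiliary graph.} Let $E_i$ be the set of ordered pairs of distinct elements of $C_i$. The auxiliary graph is the multigraph $(V,E)$, where $E$ is the disjoint union of the $E_i$. At a point $p\in\cP$, an arc $(u,v)\in E_i$ has capacity
\[
c_p(u,v):=\min\{f_i(S)-p_i(S)\colon S\subseteq C_i,\ u\in S,\ v\notin S\}.
\]
Thus $p_i+\eps(\one_u-\one_v)\in B(f_i)$ for $\eps\ge0$ exactly when $\eps\le c_p(u,v)$.

A \emph{flow} is any vector $\varphi\in\R_+^E$. Its boundary $\partial\varphi$ has one block for each summand, namely
\[
(\partial\varphi)_i:=\sum_{(u,v)\in E_i}\varphi(u,v)(\one_u-\one_v).
\]
For $S\subseteq C_i$, let $\delta_i^+(S)$ be the set of arcs of $E_i$ leaving $S$, and let $\delta_i(S)$ be the set of arcs of $E_i$ with exactly one end in $S$. We omit $i$ when discussing a single function.

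\medskip
{\bf Augmentations.} Let $Q$ be a simple directed path or cycle, and let $0<\eps\le\min_{e\in Q}c_p(e)$. The move from $p$ to $p+\eps\,\partial\one_Q$ is an \emph{augmentation} if the new point lies in $\cP$. This last condition is not automatic, because $Q$ may use several arcs of one clique.

\begin{definition}
A flow $\varphi$ is \emph{safe at} $p\in\cP$ if $p+\partial\psi\in\cP$ whenever $0\le\psi\le\varphi$. The move from $p$ to $p+\partial\varphi$ is then called a \emph{round}.
\end{definition}

The largest value of $(\partial\psi)_i(S)$ over $0\le\psi\le\varphi$ is $\varphi(\delta_i^+(S))$. Hence $\varphi$ is safe at $p$ if and only if
\begin{equation}\label{eq:safe}
\varphi(\delta_i^+(S))\le f_i(S)-p_i(S)\qquad\text{for all } i\in[r],\ S\subseteq C_i.
\end{equation}
When travelling from $y$ to $x$, we call a flow \emph{conformal} if every arc $(u,v)\in E_i$ in its support has $x_i(u)>y_i(u)$ and $x_i(v)<y_i(v)$.

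\medskip
{\bf An example.} Split $V$ into halves $U$ and $W$, and let $f(S)=|S\cap U|\cdot|W\setminus S|$. Take $y=0$ and $x=\frac n2(\one_U-\one_W)$. At $y$, the arcs of $U\times W$ have capacity $1$, and all others have capacity $0$. The only flow with boundary $x-y$ that respects these capacities uses all $n^2/4$ arcs. A near-linear walk must therefore exploit capacity that it creates along the way.

\medskip
{\bf Sparsifiers.} We use the following result of Jambulapati, Reis and Tian. The deterministic algorithm is due to Lau, Wang and Zhou.

\begin{theorem}[\cite{JRT24,LWZ25}]\label{thm:sparse}
Let $\eta\in(0,1)$. Every undirected graph on $q$ nodes with nonnegative edge weights has a reweighted subgraph with $O(q/\eta^2)$ edges, with the same weighted degrees, and with Laplacian quadratic form within a factor $1\pm\eta$ of the original. It can be found in polynomial time.
\end{theorem}

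Within one clique, a conformal flow is a bipartite graph whose weighted degrees determine its boundary. Apply Theorem~\ref{thm:sparse} with $\eta=1/2$ to each clique. This turns a conformal flow $\varphi$ into a conformal flow $\varphi'$ that has $O(|C_i|)$ arcs in each $E_i$ and satisfies
\begin{equation}\label{eq:sparse}
\partial\varphi'=\partial\varphi,\qquad
\varphi'(\delta_i(S))\le2\varphi(\delta_i(S))\quad\text{for all } i\in[r],\ S\subseteq C_i.
\end{equation}

\section{Near-linear bounds on the number of augmentations}
\label{sec:upper}

In this section we construct a walk that follows the segment from $y$ to $x$ and returns to it after each round. Set
\[
K:=\bigl\lceil 72\bigl(2+3\ln k\,(2\log_2k+1)\bigr)\bigr\rceil=O(\log^2k).
\]
The construction rests on one statement about a single base polytope.

\begin{lemma}\label{lem:key}
Let $f$ be a submodular function on a set $C$ with $|C|\le k$, and let $x,y\in B(f)$. There is a conformal flow $\varphi$ with $\partial\varphi=x-y$ and
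\[
\varphi(\delta(S))\le K\bigl(2f(S)-x(S)-y(S)\bigr)\qquad\text{for all }S\subseteq C.
\]
\end{lemma}

Note that $\varphi(\delta(S))=2\varphi(\delta^+(S))-x(S)+y(S)$. So the same inequality with $1$ in place of $K$ would say exactly that $\varphi$ is safe at $y$. In this sense the lemma is an approximate, fractional form of strong base orderability, valid for all submodular functions.

We postpone the proof and first derive the main theorem. Lemma~\ref{lem:key} will carry us through the interior of the segment. A cruder bound suffices at its two ends.

\begin{lemma}\label{lem:ends}
In the setting of Lemma~\ref{lem:key}, there is a conformal flow that is safe at $y$, has fewer than $|C|$ arcs, and has boundary $(x-y)/k^2$.
\end{lemma}

\begin{proof}
Let $d=x-y$, $U=\{v\colon d(v)>0\}$, $W=\{v\colon d(v)<0\}$, and $c=c_y$. We first recall why some flow $\varphi\le c$ on $U\times W$ has boundary $d$. By the max-flow min-cut theorem, it suffices to show that
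\[
d(X)+d(Y)\le\sum_{u\in X,\ w\in W\setminus Y}c(u,w)\qquad\text{for all }X\subseteq U,\ Y\subseteq W.
\]
Let $T_{uw}$ attain the minimum that defines $c(u,w)$. Put $T=\bigcup_{u\in X}\bigcap_{w\in W\setminus Y}T_{uw}$, where an empty intersection means $C$. Then $X\subseteq T$ and $T\cap W\subseteq Y$, so $d(X)+d(Y)\le d(T)\le f(T)-y(T)$. The function $f-y$ is nonnegative and submodular, and hence subadditive under both unions and intersections. This bounds $f(T)-y(T)$ by the required sum.

Now consider all flows with boundary $d$ on the arcs of $U\times W$ of positive capacity, without upper bounds. Let $\varphi$ be a basic solution minimizing $\sum_e\varphi(e)/c(e)$. Its support is a forest, and the previous paragraph shows that the minimum is at most $k^2$. Each arc $e$ leaving a set $S$ has $c(e)\le f(S)-y(S)$. Therefore $\varphi(\delta^+(S))\le k^2(f(S)-y(S))$, and $\varphi/k^2$ is safe by \eqref{eq:safe}.
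\end{proof}

\begin{theorem}\label{thm:main}
Let $x,y\in\cP$, and put $N=\{v\colon(Ay)(v)<(Ax)(v)\}$ and $P=\{v\colon(Ay)(v)>(Ax)(v)\}$.
\begin{enumerate}
\item[(i)] One can move from $y$ to $x$ in $O(\log^3k)$ rounds, each given by a conformal flow with $O(M)$ arcs.
\item[(ii)] One can move from $y$ to $x$ by $O(M\log^3k)$ augmentations, each along a cycle or along a path from $N$ to $P$, so that every coordinate of every block changes monotonically.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $p^t=(1-t)y+tx$, $\tau(t)=\min\{t,1-t\}$, and $g_i=2f_i-x_i-y_i$. Since $f_i-y_i$ and $f_i-x_i$ are nonnegative,
\begin{equation}\label{eq:slack}
f_i(S)-p_i^t(S)\ge\tau(t)\,g_i(S)\qquad\text{for all }t\in[0,1],\ S\subseteq C_i.
\end{equation}

{\bf The first and last rounds.} Lemma~\ref{lem:ends}, applied to every summand, gives a round from $y$ to $p^{1/k^2}$. With $x$ and $y$ interchanged, it gives a round from $x$ to $p^{1-1/k^2}$. Reverse every arc of the latter flow. The result is conformal, and its subflows lead from $p^{1-1/k^2}$ to the same set of points as before. It is therefore a round from $p^{1-1/k^2}$ to $x$.

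{\bf The middle rounds.} Apply Lemma~\ref{lem:key} to every summand and sparsify as in \eqref{eq:sparse}. We obtain a conformal flow $\varphi'$ with $O(M)$ arcs, with $\partial\varphi'=x-y$, and with $\varphi'(\delta_i(S))\le2Kg_i(S)$ for all $i$ and $S$. By \eqref{eq:safe} and \eqref{eq:slack}, the flow $\theta\varphi'$ is safe at $p^t$ for $0\le\theta\le\tau(t)/(2K)$, and it leads to $p^{t+\theta}$. Starting at $t=1/k^2$, we repeatedly perform the round
\[
t\ \longleftarrow\ \min\Bigl\{t+\frac{\tau(t)}{2K},\ 1-\frac1{k^2}\Bigr\}.
\]
Except for the last one, each of these rounds multiplies $t$ by $1+1/(2K)$ if $t\le1/2$, and multiplies $1-t$ by $1-1/(2K)$ otherwise. So $t$ reaches $1-1/k^2$ after $O(K\log k)$ rounds. This proves (i).

{\bf Splitting a round.} Regard the flow of a round as an ordinary flow in $(V,E)$. Its vector of net outflows is a positive multiple of $Ax-Ay$. It therefore decomposes into $O(M)$ simple cycles and simple paths from $N$ to $P$. Apply these in any order. Every partial sum is a subflow, so every point visited lies in $\cP$. A partial sum remains a subflow if we add just one arc of the next path or cycle, with the amount to be sent. Hence each of these arcs has enough capacity. Monotonicity follows from conformality.
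\end{proof}

In particular, the decomposition of $s$ provided by \cite[Lemma 4.1]{ENV17} can be reached from $y$ by $O(M\log^3k)$ augmentations. The theorem also covers three classical families of polytopes.

\begin{corollary}\label{cor:classical}
Let $f$ and $f'$ be submodular functions on a set $V$ of $n\ge2$ elements. In each case below, any two points of the polytope are joined by a coordinatewise monotone walk inside it with the stated number of steps.
\begin{enumerate}
\item[(a)] For $B(f)$: $O(n\log^3n)$ elementary exchanges.
\item[(b)] For $B(f)\cap B(f')$: $O(n\log^3n)$ cycle augmentations, each adding a vector $\eps(\one_X-\one_Y)$ with $|X|=|Y|$.
\item[(c)] For the submodular flows of a digraph on $V$ with $m$ arcs, that is, the flows within given finite bounds whose net outflow lies in $B(f)$: $O((n+m)\log^3n)$ cycle augmentations.
\end{enumerate}
\end{corollary}

\begin{proof}
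When $r=1$, no node is both the head and the tail of conformal arcs. So there are no cycles and every path is a single arc, which gives (a). For (b), note that $-B(f')$ is the base polytope of $S\mapsto f'(V\setminus S)-f'(V)$, and take $\cP=B(f)\times(-B(f'))$. For (c), take $B(f)$ and one further factor for each arc $(u,v)$. This factor is the segment of vectors $\xi(\one_v-\one_u)$ with $\xi$ within the bounds of the arc, which is a base polytope on $\{u,v\}$. In both cases the polytope corresponds to $\{p\in\cP\colon Ap=0\}$. Thus $N=P=\emptyset$, only cycles occur, and cycles preserve $Ap$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $d=x-y$ and $g=2f-x-y$, and assume $d\ne0$. The function $g$ is submodular and $g(\emptyset)=g(C)=0$. It is the sum of the nonnegative functions $f-y$ and $f-x$, whose difference is $d$. Hence $|d(S)|\le g(S)$ for all $S$, so both $d$ and $-d$ lie in $B(g)$.

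We use the Lov\'asz extension
\[
\hat g(a):=\max_{b\in B(g)}\ip{b}{a}=\int_{-\infty}^{\infty}g(\{v\colon a(v)\ge\theta\})\,d\theta,\qquad a\in\R^C.
\]
It is subadditive and positively homogeneous, it is unchanged when a constant is added to all coordinates, and $\hat g(\one_S)=g(S)$. The two formulas give, respectively,
\begin{equation}\label{eq:lovasz}
|\ip da|\le\hat g(a)\qquad\text{and}\qquad
\hat g(a\vee a')+\hat g(a\wedge a')\le\hat g(a)+\hat g(a'),
\end{equation}
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

A set \emph{separates} two elements if it contains exactly one of them. The \emph{atoms} of a family of sets are the classes of elements that no member of the family separates. The first claim says that $d$ is nearly balanced on the atoms of nearly tight sets, however many atoms there are. The induction over random functions and the final symmetric difference follow Razborov \cite{Raz92}. The offset $h_j$ is what lets us avoid the complements $C\setminus S_j$, on which $g$ may be large.

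\begin{claim}\label{cl:atoms}
If $z\in\R^C$ is constant on each atom of $S_1,\dots,S_q$, then $|\ip dz|\le4\|z\|_\infty\sum_{j=1}^qg(S_j)$.
\end{claim}

\begin{proof}
Let $h_j=\one_{S_1}+\dots+\one_{S_j}$. Let $R_j\in\{0,1\}^C$ be the random vector that assigns an independent fair bit to each atom of $S_1,\dots,S_j$. We show by induction that
\begin{equation}\label{eq:random}
\E\,\hat g(h_j+R_j)\le g(S_1)+\dots+g(S_j).
\end{equation}
For $j=0$ the vector is constant and both sides are zero. For $j\ge1$, take independent copies $R,R'$ of $R_{j-1}$, and put
\[
a=h_{j-1}+R+2\cdot\one_{S_j}-\one_C,\qquad a'=h_{j-1}+R'.
\]
Then $a\ge a'$ on $S_j$, and $a\le a'$ outside $S_j$. Write $[R,R']$ for the vector that equals $R$ on $S_j$ and $R'$ elsewhere. We get
\[
a\vee a'=h_j+[R,R'],\qquad a\wedge a'=h_j+[R',R]-\one_C.
\]
Both $[R,R']$ and $[R',R]$ are distributed as $R_j$, because distinct atoms of $S_1,\dots,S_j$ receive distinct independent bits. By \eqref{eq:lovasz} and subadditivity,
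\[
2\,\E\,\hat g(h_j+R_j)\le\E\,\hat g(a)+\E\,\hat g(a')\le2\,\E\,\hat g(h_{j-1}+R_{j-1})+2g(S_j).
\]
This proves \eqref{eq:random}.

Now let $F$ be any union of atoms of $S_1,\dots,S_q$. Obtain $\tilde R$ from $R_q$ by flipping the bits on $F$, so that $\tilde R$ and $R_q$ have the same distribution. For $a=h_q+R_q$ and $a'=h_q+\tilde R$ we have $(a\vee a')-(a\wedge a')=\one_F$. Thus \eqref{eq:lovasz} yields
\[
|d(F)|\le\hat g(a\vee a')+\hat g(a\wedge a')\le\hat g(a)+\hat g(a').
\]
Taking expectations gives $|d(F)|\le2\sum_jg(S_j)$. Apply this to the union of the atoms $Z$ with $d(Z)>0$, and to the union of the others. It follows that $\sum_Z|d(Z)|\le4\sum_jg(S_j)$, which implies the claim.
\end{proof}

Next we pass from bounded functions to Lipschitz functions.

\begin{claim}\label{cl:lipschitz}
Let $\lambda_S\ge0$ for $S\subseteq C$, and let $\rho(u,v)$ be the sum of $\lambda_S$ over the sets $S$ that separate $u$ and $v$. If $|z(u)-z(v)|\le\rho(u,v)$ for all $u,v\in C$, then $\ip dz\le K\sum_S\lambda_Sg(S)$.
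\end{claim}

\begin{proof}
The values $\rho(u,v)$ and the sum $\sum_S\lambda_Sg(S)$ are at most $\binom k2+1\le k^2$ linear functions of $\lambda$. By Carath\'eodory's theorem, we may assume that at most $k^2$ sets have positive weight.

Fix $s\in\mathbb Z$, and call $S$ \emph{heavy} if $\lambda_S>2^s/k^2$. The remaining sets contribute at most $2^s$ to any distance. Sample each heavy set independently with probability $\min\{1,\gamma\lambda_S2^{-s}\}$, where $\gamma=3\ln k$. If $\rho(u,v)>2^{s+1}$, the heavy sets separating $u$ and $v$ have total weight above $2^s$. The probability that none of them is sampled is then at most $e^{-\gamma}=k^{-3}$. So the sample separates all such pairs with probability at least $3/4$. By Markov's inequality, there is a family $\cS_s$ of heavy sets whose atoms have $\rho$-diameter at most $2^{s+1}$ and which satisfies
\[
G_s:=\sum_{S\in\cS_s}g(S)\le2\sum_{S\colon\lambda_S>2^s/k^2}\min\{1,\gamma\lambda_S2^{-s}\}\,g(S).
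\]

Choose a representative in each atom of $\cS_s$. Let $z_s$ take, on each atom, the value of $z$ at its representative. Then $\|z-z_s\|_\infty\le2^{s+1}$, so $z_s\to z$ as $s\to-\infty$. For large $s$ there are no heavy sets, so $z_s$ is constant and $\ip d{z_s}=0$. The vector $z_s-z_{s+1}$ is constant on the atoms of $\cS_s\cup\cS_{s+1}$ and has $\ell_\infty$-norm at most $6\cdot2^s$. Claim~\ref{cl:atoms} now gives
\begin{align*}
\ip dz=\sum_{s\in\mathbb Z}\ip d{z_s-z_{s+1}}
&\le\sum_s24\cdot2^s(G_s+G_{s+1})=36\sum_s2^sG_s\\
&\le72\sum_Sg(S)\sum_{s\colon2^s<k^2\lambda_S}\min\{2^s,\gamma\lambda_S\}.
\end{align*}
In the inner sum, the terms with $2^s\le\lambda_S$ add up to at most $2\lambda_S$. There are at most $2\log_2k+1$ other terms, each at most $\gamma\lambda_S$. The claim follows from the definition of $K$.
\end{proof}

To finish, let $U=\{v\colon d(v)>0\}$ and $W=\{v\colon d(v)<0\}$. Suppose that no flow on $U\times W$ satisfies the lemma. By Farkas' lemma, there are $z\in\R^C$ and weights $\lambda_S\ge0$ such that, with $\rho$ as in Claim~\ref{cl:lipschitz},
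\[
z(u)-z(w)\le\rho(u,w)\quad\text{for all }(u,w)\in U\times W,
\qquad\text{and}\qquad\ip dz>K\sum_S\lambda_Sg(S).
\]
Define $z'(v)=\min_{w\in W}(z(w)+\rho(v,w))$. The triangle inequality for $\rho$ gives $|z'(u)-z'(v)|\le\rho(u,v)$ for all $u,v$. Also $z'\ge z$ on $U$ and $z'\le z$ on $W$, so $\ip d{z'}\ge\ip dz$. This contradicts Claim~\ref{cl:lipschitz}.
\end{proof}

\section{Computing the augmentations}
\label{sec:alg}

The inequalities of Lemma~\ref{lem:key} compare two submodular functions, and submodular minimization does not test them. However, we only need the points that the walk uses to be feasible. This allows the round-or-cut technique of \cite{CFLP00}.

\begin{theorem}\label{thm:alg}
Suppose that $x$, $y$ and all values of the $f_i$ are rational, with a known bound $\beta$ on their encoding length. A sequence of augmentations as in Theorem~\ref{thm:main}(ii) can be found with time and number of level-0 calls polynomial in $M$ and $\beta$.
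\end{theorem}

\begin{proof}
Each capacity takes one level-0 call \cite[Section 5]{ENV17}. The first and last rounds are then found by solving the linear programs in Lemma~\ref{lem:ends}.

For the middle rounds, let $\mathcal Q$ be the polytope of conformal flows $\varphi$ with $\partial\varphi=x-y$ and $\varphi(\delta_i(S))\le Kg_i(S)$ for all $i$ and $S$. It is nonempty by Lemma~\ref{lem:key}. We describe a procedure that takes a rational vector $\varphi$ and returns either the desired augmentations or a constraint of $\mathcal Q$ violated by $\varphi$.

First check that $\varphi$ is a conformal flow with boundary $x-y$. Then compute a sparse flow $\varphi'$ satisfying \eqref{eq:sparse}. It can be made rational by rounding the sparsifier's weights up by a factor of at most $4/3$ and solving a transportation problem with these capacities. Form the middle rounds from $\varphi'$ and split them as in the proof of Theorem~\ref{thm:main}. For each proposed augmentation, from $p$ along $Q$ by $\eps$, test whether $\cP$ contains $p+\eps\,\partial\one_Q$ and the points $p+\eps\,\partial\one_e$ for $e\in Q$. Each test takes $r$ level-0 calls. If all tests pass, we are done.

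Otherwise, some tested point violates the constraint of a set $S\subseteq C_i$. This point has the form $p^t+\partial\psi$ with $0\le\psi\le\frac{\tau(t)}{2K}\varphi'$ and $\tau(t)>0$. By \eqref{eq:sparse} and \eqref{eq:slack},
\[
\frac{\tau(t)}{K}\,\varphi(\delta_i(S))\ge\psi(\delta_i^+(S))>f_i(S)-p_i^t(S)\ge\tau(t)\,g_i(S).
\]
So $\varphi$ violates the constraint of $\mathcal Q$ for $i$ and $S$.

Given a separation oracle, the ellipsoid method finds a point of a nonempty rational polytope in time polynomial in its dimension and facet complexity \cite[Chapter 6]{GLS88}. Run it on $\mathcal Q$ with our procedure as the oracle, and stop as soon as the procedure returns augmentations. If this never happens, all answers were valid separations and the method outputs a point of $\mathcal Q$. On that point the procedure must succeed.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now show that both parts of Theorem~\ref{thm:main} are optimal up to the power of the logarithm.

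\medskip
{\bf The number of augmentations.} There are only finitely many augmenting directions. The points reachable from $y$ by $L$ augmentations therefore lie in a finite union of affine subspaces of dimension at most $L$, and almost every $x\in\cP$ needs at least $\dim\cP$ augmentations. For the region potentials $f_i(S)=|S|\cdot|C_i\setminus S|$ used in \cite{ENV17}, with any choice of supports, $\dim\cP=M-r\ge M/2$.

\medskip
{\bf The number of rounds.} We use the strongly exponential lower bound of Pitassi and Robere on Razborov's rank measure \cite{Raz90}. In their setting, the rows and columns of a matrix are accepting and rejecting inputs of a monotone function of $D$ variables. Each variable determines a submatrix, formed by the rows where it is $1$ and the columns where it is $0$. We need only the following consequence.

\begin{theorem}[\cite{PR17}]\label{thm:pr}
There is a constant $\alpha>0$ such that, for infinitely many $D$, some nonzero real matrix $H$ with $2^{O(D)}$ rows and columns is covered by $D$ submatrices, each of rank at most $2^{-\alpha D}\rank H$.
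\end{theorem}

\begin{theorem}\label{thm:lower}
For infinitely many $n$, there is a matroid on $n$ elements whose base polytope has two vertices that cannot be joined in fewer than $\Omega(\log n/\log\log n)$ rounds. This holds even if the flows may be dense and non-conformal.
\end{theorem}

\begin{proof}
Take $H$ from Theorem~\ref{thm:pr}, and restrict it to a nonsingular submatrix of order $q=\rank H$, with row set $U$ and column set $W$. Then $U\times W$ is covered by $D$ rectangles $X_j\times Y_j$, each of rank at most $b:=2^{-\alpha D}q$. One of them is nonzero, so $b\ge1$. Hence $n:=2q$ satisfies $\log n=\Theta(D)$.

Represent $u\in U$ by its row in $\R^W$, and $w\in W$ by the unit vector $\one_w$. Let $f$ be the rank function of this matroid on $U\cup W$. Both $W$ and $U$ are bases, and we take $y=\one_W$ and $x=\one_U$. The set $S_j=X_j\cup(W\setminus Y_j)$ has
\[
f(S_j)=|W\setminus Y_j|+\rank H[X_j,Y_j].
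\]
Every $p\in B(f)$ has entries in $[0,1]$ that sum to $q$. Therefore
\[
f(S_j)-p(S_j)\le b+\sum_{w\in W}(1-p(w))=b+p(U).
\]

Let $\varphi$ be safe at $p$, and let $p'=p+\partial\varphi$. Every arc from $U$ to $W$ leaves some $S_j$, so \eqref{eq:safe} gives
\[
p'(U)-p(U)\le\sum_{j=1}^D\varphi(\delta^+(S_j))\le D\,(b+p(U)).
\]
Thus a round multiplies $b+p(U)$ by at most $D+1$. This quantity starts at $b$ and ends above $q=2^{\alpha D}b$. At least $\alpha D/\log_2(D+1)$ rounds are needed.
\end{proof}

In this example, the first round moves at most $Db=n^{1-\Omega(1)}$ of the $n/2$ units that must be moved. A polynomial loss in Lemma~\ref{lem:ends} is therefore unavoidable, even for a flow tailored to the target. Lemma~\ref{lem:key} escapes this loss because it draws on the slack at both endpoints.

\medskip
{\bf Conclusions.} Up to polylogarithmic factors, the number of augmentations needed in a product of base polytopes is governed by its dimension, just as for ordinary flows. The construction needs both endpoints, so it does not by itself give a faster algorithm for DSFM. Its steps are in general neither integral nor maximal, and we do not know whether a near-linear bound survives either requirement. We also do not know whether Lemma~\ref{lem:key} holds with an absolute constant in place of $K$. That would give $O(M\log k)$ augmentations in $O(\log k)$ rounds, nearly matching Theorem~\ref{thm:lower}.

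\end{document}
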